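# A short proof of the minimax rate in source estimation for linear partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of a linear partial differential equation is observed in small Gaussian white noise, and its Hölder smooth source is to be estimated at a point. We give a short proof of the rate theorem of Chow, Ibragimov and Khasminskii. One dilation yields both bounds, with no optimization of bandwidths and no local asymptotic normality. For regular operators the lower bound is proved under the original smoothness assumptions on the coefficients, with unique solvability understood as well-posedness in $L_2$. An example shows that solvability for Hölder sources alone is not enough. Well-posedness can be dropped if the coefficients are as smooth as the source. For deficient operators the lower bound is proved under additional smoothness of the coefficients.

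*Mathematics Subject Classification:* 62G05, 62C20, 35R30

## 1. Introduction

To recover the right-hand side of a differential equation from its solution, one must differentiate the data, which amplifies errors. Such problems can be regularized deterministically [11], or treated statistically by modelling the errors as noise. The second approach was applied to unknown sources by Chow, Ibragimov and Khasminskii [2], and to unknown initial and boundary data by Golubev and Khasminskii [5].

Suppose that $\mathscr Lu=\Theta$, where $\mathscr L$ has order $n$, and that $u$ is observed in white noise of intensity $\varepsilon$. For instance, $u$ may be a wave and $\Theta$ the force driving it. Let $\Theta$ have smoothness $\beta_i$ in the $i$-th variable. The main result of [2], Theorems 4.1 and 4.2 there, concerns uniquely solvable problems with a *regular* operator, one in which every $\partial_i^n$ has a nonzero coefficient at $x_0$. It states that the minimax rate for estimating $\Theta(x_0)$ is $\varepsilon^\kappa$, where
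$$\kappa=2\Big(2+\sum_i\beta_i^{-1}+2n\beta_{\min}^{-1}\Big)^{-1}.\tag{1.1}$$

The argument in [2] treats derivatives, regular operators and deficient operators in turn. Each time it balances $d$ bandwidths and solves a system of conditions for $d+1$ exponents. Its lower bounds rest on a minimax inequality for locally asymptotically normal families [7].

We use instead the dilation that preserves the Hölder class. Under it, the operator enters the rate through a single number, so the three cases become one and no exponents remain to be found. The minimax inequality is replaced by the fact that a centered normal variable is nonnegative with probability $1/2$. The perturbation is built from a function equal to a monomial near $x_0$, so its effect at $x_0$ is exact and needs no expansion.

One point requires care. The lower bound in [2] perturbs $u$ by a smooth bump $v$ and uses that $\mathscr Lv$ is in the Hölder class. This is true when the coefficients are as smooth as the source (Condition S below), but it does not follow from the stated hypotheses. It fails for $\mathscr L=\Delta+a_0$ with $a_0$ continuous and nowhere Hölder. Under Condition S our construction takes a few lines. To reach the stated hypotheses we add a telescoping identity, which has no counterpart in [2]. This step uses unique solvability in $L_2$ (Condition U), and Example 4.1 shows that the theorem is false if only Hölder sources are required to have solutions. For deficient operators we assume either S, or U together with extra derivatives of some coefficients.

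We know of no other proof of the theorem, but most of our tools are old. The estimator is that of [2]. Deriving rates from dilations is the renormalization method of Donoho and Low [4] and Low [9]. The comparison of two hypotheses is due to Le Cam [8], and the bias estimate is standard; see [12] for both. Mollifying coefficients is a simple case of symbol smoothing [10]. The operators $R_\nu$ in Section 4 are, up to sign, the iterated commutators of Colojoară and Foiaş [3].

Section 2 formulates the problem and Section 3 contains two lemmas. The main theorems are proved in Section 4. Section 5 treats deficient operators, and Section 6 gives some final remarks.

## 2. Statement of problem

Let $D\subset R^d$ be a domain and let $O\subset D$ be an open ball centered at $x_0$. We take $x_0=0$. Consider an operator of order $n$ and its formal adjoint,
$$\mathscr L=\sum_{j\in J}a_j(x)\partial^j,\qquad \mathscr L^*\varphi=\sum_{j\in J}(-1)^{|j|}\partial^j(a_j\varphi),\qquad a_j\in C_b^{|j|}(D),\tag{2.1}$$
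where $J$ is a finite set of multi-indices. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L_2$ inner product and norm. For $u\in L_2(D)$, the equation $\mathscr Lu=\Theta$ means that $(u,\mathscr L^*\varphi)=(\Theta,\varphi)$ for all $\varphi\in C_c^\infty(D)$, and hence, by approximation, for all $\varphi\in C_c^n(D)$.

We observe
$$V_\varepsilon(f)=(u,f)+\varepsilon W(f),\qquad f\in L_2(D),$$
where $W$ is centered Gaussian with $EW(f)W(g)=(f,g)$.

Let $\beta_i=k_i+\alpha_i$, with integers $k_i\ge0$ and $0<\alpha_i\le1$. The class $\Sigma(L)$, $L>0$, consists of the locally integrable functions on $D$ for which
$$|\partial_i^{k_i}\Theta(x+te_i)-\partial_i^{k_i}\Theta(x)|\le L|t|^{\alpha_i},\qquad x,\ x+te_i\in O,\quad i=1,\dots,d.\tag{2.2}$$
The class $\Lambda$ consists of the even loss functions $\ell\not\equiv0$ that are nondecreasing on $R^+$, vanish at $0$, and satisfy $\ell(r)\le Ce^{\mu r^2}$ for some $C,\mu>0$.

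Initial and boundary conditions matter only for the lower bound. As in [2], the functions satisfying them have the form $u_0+v$. Here $u_0\in L_2(D)$ solves $\mathscr Lu_0=0$, and $v$ ranges over the linear space $\mathscr D$ of functions with zero side conditions, $C_c^\infty(D)\subset\mathscr D\subset L_2(D)$. Put
$$\mathscr U=\{u\in u_0+\mathscr D:\ \Theta=\mathscr Lu\in\Sigma(L)\}.$$
We shall use either one of the following conditions.

**Condition U** (unique solvability in $L_2$). The operator $\mathscr L:\mathscr D\to L_2(D)$ is closed and bijective.

This describes side conditions in the usual way, by a closed realization of $\mathscr L$ (cf. [6]). By the closed graph theorem, $\mathscr L^{-1}$ is then bounded on $L_2(D)$.

**Condition S** (smooth coefficients). Near $0$, each $a_j$ has bounded derivatives $\partial_i^ra_j$, $r\le k_i$, and satisfies (2.2) with some constant.

Finally, define
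$$\langle j\rangle=\sum_i\frac{j_i}{\beta_i},\qquad \sigma=\max_{j\in J}\langle j\rangle,\qquad \rho=\sum_i\frac1{\beta_i},\qquad \frac1\kappa=1+\sigma+\frac\rho2.\tag{2.3}$$
For a regular operator $\sigma=n/\beta_{\min}$, so this agrees with (1.1).

## 3. Preliminary results

For small $h>0$ put $\delta_i=h^{1/\beta_i}$ and $\delta y=(\delta_1y_1,\dots,\delta_dy_d)$. Define the dilation $f_h$ of a function $f$ on $R^d$ by $f_h(\delta y)=f(y)$. A change of variables gives
$$\|f_h\|=h^{\rho/2}\|f\|,\qquad \partial^jf_h=h^{-\langle j\rangle}(\partial^jf)_h.\tag{3.1}$$
Since $\delta_i^{\beta_i}=h$, *the functions $f$ and $hf_h$ satisfy* (2.2) *on $R^d$ with the same constant.* Below, $C$ and the constants in $O(\cdot)$ do not depend on $h$, $\varepsilon$ or $u$.

A *kernel* is a product $K(y)=\prod_ig_i(y_i)$ with
$$g_i\in C_c^n(R),\qquad\int g_i(t)\,dt=1,\qquad\int t^rg_i(t)\,dt=0\quad(1\le r\le k_i).$$
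One may take for $g_i$ any smooth bump $b\ge0$, $b\not\equiv0$, times a suitable polynomial, because the Gram matrix of $1,t,\dots,t^{k_i}$ with weight $b$ is invertible.

**Lemma 3.1.** *For small $h$ and all $\Theta\in\Sigma(L)$, we have $|h^{-\rho}(\Theta,K_h)-\Theta(0)|\le Ch$.*

*Proof.* Write $h^{-\rho}(\Theta,K_h)=\int K(y)\Theta(\delta y)\,dy$. As a function of $y_i$ alone, $\Theta(\delta y)$ differs from its Taylor polynomial of degree $k_i$ at $0$ by at most $L|\delta_iy_i|^{\beta_i}=Lh|y_i|^{\beta_i}$. Integration against $g_i$ therefore sets $y_i=0$, with a uniform error $O(h)$. Do this for each $i$ in turn. □

**Lemma 3.2.** *Suppose there is $C_0>0$ such that, for every small $h$, some $v\in\mathscr D$ satisfies*
$$\mathscr Lv\in\Sigma(C_0),\qquad \mathscr Lv(0)=h,\qquad\|v\|\le C_0h^{1/\kappa}.\tag{3.2}$$
*Then for every $\ell\in\Lambda$, with the infimum taken over all estimators,*
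$$\liminf_{\varepsilon\to0}\ \inf_T\ \sup_{u\in\mathscr U}E_u\,\ell\big(\varepsilon^{-\kappa}(T-\Theta(0))\big)>0.\tag{3.3}$$

*Proof.* Put $t=L/C_0$, fix $M>0$ with $\ell(tM/2)>0$, and take $h=M\varepsilon^\kappa$. Both $u_0$ and $u_1=u_0+tv$ lie in $\mathscr U$, and their sources differ at $0$ by $tM\varepsilon^\kappa$. Whatever the value of $T$, the two corresponding losses therefore satisfy $\ell_0+\ell_1\ge\ell(tM/2)$.

Put $s=t\|v\|/\varepsilon\le LM^{1/\kappa}$. By the Cameron–Martin formula [1, Section 2.4], the likelihood ratio of $u_1$ to $u_0$ is $e^{sZ-s^2/2}$, where $Z=(V_\varepsilon(v)-(u_0,v))/(\varepsilon\|v\|)$ is standard normal under $u_0$. Keeping only the event $Z\ge0$, we get
$$E_{u_0}\ell_0+E_{u_1}\ell_1\ge e^{-s^2/2}E_{u_0}\big[(\ell_0+\ell_1)1_{\{Z\ge0\}}\big]\ge\tfrac12e^{-s^2/2}\,\ell(tM/2).\qquad\square$$

## 4. Source estimation problem

Consider the estimator of [2],
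$$\hat\Theta_\varepsilon=h^{-\rho}V_\varepsilon(\mathscr L^*K_h),\qquad h=M\varepsilon^\kappa,\quad M>0.$$
Other constant factors in the bandwidths $\delta_i$ can be absorbed into the $g_i$.

**Theorem 4.1.** *For any operator* (2.1) *and any $M>0$, the bound*
$$E|\hat\Theta_\varepsilon-\Theta(0)|^2\le C\varepsilon^{2\kappa}$$
*holds for small $\varepsilon$, uniformly over all weak solutions with $\Theta\in\Sigma(L)$. So does the bound*
$$E\,\ell\big(\varepsilon^{-\kappa}(\hat\Theta_\varepsilon-\Theta(0))\big)\le C,\qquad\ell\in\Lambda,$$
*if $M$ is large enough for the given $\mu$, or $\mu$ is small enough for the given $M$.*

*Proof.* The estimator is Gaussian with mean $h^{-\rho}(\Theta,K_h)$, so its bias is $O(h)$ by Lemma 3.1. The operator $\mathscr L^*$ has bounded coefficients and contains only derivatives $\partial^\gamma$ with $\langle\gamma\rangle\le\sigma$. By (3.1), the standard deviation is $\varepsilon h^{-\rho}\|\mathscr L^*K_h\|=O(\varepsilon h^{1-1/\kappa})$. Hence
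$$\varepsilon^{-\kappa}|\hat\Theta_\varepsilon-\Theta(0)|\le C_1\big(M+M^{1-1/\kappa}|Z|\big),$$
with $Z$ standard normal and $C_1$ independent of $M$. Since $\kappa<1$, both assertions follow. □

**Theorem 4.2.** *Let the operator* (2.1) *be regular at $0$, and let Condition U or Condition S hold. Then* (3.3) *holds for every $\ell\in\Lambda$. Thus $\varepsilon^\kappa$, with $\kappa$ given by* (1.1), *is the minimax rate.*

Number the variables so that $\beta_1=\beta_{\min}$, and put $p=(n,0,\dots,0)$. Then
$$\langle p\rangle=\sigma,\qquad a_p(0)\ne0.\tag{4.1}$$
By Lemma 3.2 it suffices to find $v$ satisfying (3.2).

*Proof under Condition S.* Let $\psi\in C_c^\infty(R^d)$ equal $y^p/(p!\,a_p(0))$ near $0$, and put $v=h^{1+\sigma}\psi_h$. By (3.1), $\|v\|=h^{1/\kappa}\|\psi\|$ and $\mathscr Lv=hF_h$, where
$$F(y)=\sum_{j\in J}h^{\sigma-\langle j\rangle}a_j(\delta y)\,\partial^j\psi(y).$$
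Only the term $j=p$ is nonzero at $0$, so $F(0)=1$. The numbers $h^{\sigma-\langle j\rangle}$ and $\delta_i$ are at most $1$. By Leibniz' rule $F$, and hence $hF_h$, satisfies (2.2) with a constant independent of $h$. □

*Proof under Condition U.* This time we choose the source first. Put $\tau=\delta_1$ and $X_i=\tau\partial_i$. Then $\tau^n=h^\sigma$ and
$$\tau^n\mathscr L=\sum_j\tau^{n-|j|}a_jX^j,\qquad X_if_h=\lambda_i(\partial_if)_h,\quad 0<\lambda_i\le1,\quad\lambda_1=1.\tag{4.2}$$
Let $P$ be $\tau^n\mathscr L$ with its coefficients frozen at $0$. Put $\eta=(\max_i\delta_i)^{1/2}$ and fix an integer $N>2\sigma\max_i\beta_i$, so that $\tau\le\eta^2$ and $\eta^N\le\tau^n$.

Let $\psi\in C_c^\infty(R^d)$ equal $y^{Np}/((Np)!\,a_p(0)^N)$ near $0$. By (4.2), $P^N\psi_h=F_h$, where $F$ is a combination of finitely many fixed derivatives of $\psi$ with bounded constant coefficients. The coefficient of $X^{Np}$ in $P^N$ is $a_p(0)^N$, so $F(0)=1$. Thus $v=\mathscr L^{-1}(hF_h)$ has the first two properties in (3.2).

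For the third, it suffices to find a smooth $f$ and a continuous $r$, both supported in $B=\operatorname{supp}\psi_h$, such that
$$P^N\psi_h=\tau^n\mathscr Lf+r,\qquad f=O(1),\quad r=O(\tau^n).\tag{4.3}$$
Indeed, then $v=h(\tau^nf+\mathscr L^{-1}r)$. Since $B$ has volume $O(h^\rho)$, this gives $\|v\|=O(h^{1+\sigma+\rho/2})$.

To obtain (4.3), put $\tilde a(x)=\int G(y)a(x+\tau y)\,dy$, where $G\in C_c^\infty(R^d)$ has integral $1$ and vanishing moments of orders $1,\dots,n$. If $a$ is of class $C^s$ near $0$, with $s\le n$, then on $B$
$$\tilde a-a=O(\tau^s),\qquad X^\gamma\tilde a=O(\tau^{|\gamma|}+\tau^s).\tag{4.4}$$
The first bound is Taylor's formula. For the second, put up to $s$ derivatives on $a$ and the rest on $G$.

Let $A=\sum_j\tau^{n-|j|}\tilde a_jX^j$. From now on, coefficients refer to expansions in powers of $X$. By (4.4) with $s=|j|$, the coefficients of $A-\tau^n\mathscr L$ are $O(\tau^n)$. The coefficients $c_j=\tau^{n-|j|}(a_j(0)-\tilde a_j)$ of $P-A$ satisfy
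$$X^\gamma c_j=O(\eta^{1+|\gamma|}+\tau^n)\quad\text{on }B.\tag{4.5}$$
For $\gamma\ne0$ this follows from (4.4) and $\tau\le\eta^2$. For $\gamma=0$, note that $c_0=O(\tau^n)$, and that $c_j=O(\eta^2)$ for $j\neq0$ because then $a_j\in C^1$.

Now define
$$R_0=I,\qquad R_{\nu+1}=R_\nu P-AR_\nu,\qquad f=\sum_{\nu=0}^{N-1}R_\nu P^{N-1-\nu}\psi_h.$$
The sum for $Af$ telescopes to $P^N\psi_h-R_N\psi_h$. So the identity in (4.3) holds with
$$r=(A-\tau^n\mathscr L)f+R_N\psi_h.$$
By (4.2) and (4.5), every $X^\gamma f$ is $O(1)$. Hence $f=O(1)$, and the first term of $r$ is $O(\tau^n)$.

For the second term, give $X^\gamma c_j$ the weight $1+|\gamma|$ and write
$$R_{\nu+1}=(R_\nu P-PR_\nu)+(P-A)R_\nu.$$
Since $P$ has bounded constant coefficients, the commutator differentiates each coefficient of $R_\nu$ at least once. The last term supplies a new factor $c_j$. By induction, each coefficient of $R_\nu$ is a finite combination, with bounded constants, of products of factors $X^\gamma c_j$ of total weight at least $\nu$. By (4.5), $R_N\psi_h=O(\eta^N+\tau^n)=O(\tau^n)$. This proves (4.3). □

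*Remark 4.1.* The lower bound is local. In Lemma 3.2, $u_0$ may be replaced by any element of $\mathscr U$ with source in $\Sigma(L_1)$, $L_1<L$, on taking $t=(L-L_1)/C_0$. The perturbation $thF_h$ of that source tends to zero uniformly, together with its derivatives $\partial_i^r$, $r\le k_i$.

The next example is not used in any proof. It shows that Condition U cannot be weakened to unique solvability for the square integrable sources in $\Sigma(L)$.

*Example 4.1.* Let $d=6$, and let $\beta_i=\beta>24$ and $k_i=k$ for all $i$. Take a unit circle $\Gamma$ through $0$ whose tangent at $0$ has no zero component. Let $D$ be the concentric ball of radius $4$, and let $O=\{|x|<3\}$. Use cylindrical coordinates $(\theta,z)$, $z\in R^5$, in which $\theta$ and $1+z_1$ are polar coordinates in the plane of $\Gamma$ about its center. Then $|z|$ is the distance to $\Gamma$, and $dx=(1+z_1)\,d\theta\,dz$.

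Choose a smooth kernel $K$ supported at distance strictly between $2$ and $3$ from the tangent line. For a small number $\delta$, the function $K(x/\delta)$ is supported in $2\delta<|z|<3\delta$. Summing over all sufficiently small $\delta$ of the form $4^{-\nu}$, put
$$w=1+\sum_\delta\delta^2K(x/\delta),\qquad\mathscr L=w^{-1}(\partial_\theta+|z|^2).$$
Then $w\in C_b^1(D)$ and $w\ge1/2$. So $\mathscr L$ satisfies (2.1) and is regular, with $\kappa=\beta/(\beta+4)$.

On a cube of side $O(\delta)$ in $O$, every $\Theta\in\Sigma(L)$ is within $O(\delta^\beta)$ of a polynomial of degree at most $6k$. To see this, interpolate at $k+1$ equally spaced nodes in one variable after another. In particular, $\Theta$ is bounded near $\Gamma$. If also $\Theta\in L_2(D)$, then $\mathscr Lu=\Theta$ has exactly one solution in $L_2(D)$, with no boundary condition needed:
$$u(\theta,z)=\int_0^\infty e^{-s|z|^2}(w\Theta)(\theta-s,z)\,ds.$$
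Near $\Gamma$ this is $O(|z|^{-2})$, which is square integrable because $z\in R^5$. Uniqueness follows from Fourier series in $\theta$.

Take $\phi\in C_c^\infty(\{1<|z|<4\})$ equal to $1$ for $2\le|z|\le3$ and orthogonal to all polynomials of degree at most $6k+1$. For $\delta$ in the above sequence put
$$\varphi=\delta^{-8}w\,\phi(z/\delta)=\delta^{-6}K(x/\delta)+\delta^{-8}\phi(z/\delta).$$
The estimator $V_\varepsilon(\mathscr L^*\varphi)$ has mean $(\Theta,\varphi)$. The first term of $\varphi$ contributes $\Theta(0)+O(\delta^\beta)$ by Lemma 3.1. The second contributes $O(\delta^{-8+5+\beta})$, by polynomial approximation for each fixed $\theta$. Moreover, $\mathscr L^*\varphi=\delta^{-8}|z|^2\phi(z/\delta)$ has norm $O(\delta^{-7/2})$.

Taking $\delta\asymp\varepsilon^{1/(\beta+1/2)}$ gives a root mean square error $O(\varepsilon^{(\beta-3)/(\beta+1/2)})$, uniformly over $\Sigma(L)$. Since $\beta>24$, this is $o(\varepsilon^\kappa)$, and (3.3) fails for $\ell(r)=r^2$.

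## 5. Estimation problems with deficiency

Now let $d\ge2$, $1\le m<n$, and
$$\mathscr L=\sum_{l=1}^mb_l(x)\partial_1^l+\sum_{j_1=0,\ |j|\le n}a_j(x)\partial^j,\tag{5.1}$$
with coefficients as in (2.1). Writing $\alpha=\min(\beta_2,\dots,\beta_d)$, we have
$$\sigma=\max(m/\beta_1,\ n/\alpha),\qquad\kappa=2(2+\rho+2\sigma)^{-1}.$$
This is the exponent of [2, Theorem 5.1]. The upper bound is already contained in Theorem 4.1.

**Theorem 5.1.** *Suppose that the coefficients of $\partial_1^m,\partial_2^n,\dots,\partial_d^n$ in* (5.1) *are nonzero at $0$. Assume either Condition S, or Condition U together with $b_l\in C^{\lceil ln/m\rceil}$ near $0$ for $1\le l\le m$. Then* (3.3) *holds for every $\ell\in\Lambda$.*

*Proof.* One of the listed derivatives, say $\partial^p$ in the variable $x_q$, satisfies (4.1). The proof of Theorem 4.2 under Condition S uses no other consequence of regularity, so it applies as it stands.

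Under Condition U, put $\tau=h^{\sigma/n}$, $X_1=\tau^{n/m}\partial_1$, and $X_i=\tau\partial_i$ for $i\ge2$. In the factors $\tau^{n-|j|}$, replace $|j|$ by $[j]=j_1n/m+j_2+\dots+j_d$. Then (4.2) holds with $\lambda_q=1$ in place of $\lambda_1=1$, and $\tau\le\delta_2\le\eta^2$. The bounds (4.4) remain true because $\tau^{n/m}\le\tau$, and by hypothesis they apply to the coefficient of $\partial^j$ with $s=\lceil[j]\rceil$. The rest of the proof is unchanged. □

*Example 5.1.* For the parabolic operator $-\partial_1+\mathscr L_2$, with $\mathscr L_2$ elliptic of second order in $x_2,\dots,x_d$, we get $\sigma=\max(1/\beta_1,2/\alpha)$. Here $b_1$ is constant, so either U or S suffices. For the operator $\partial_1^2-\Delta^2$ of [2, Example 5.2], Condition S holds and $\sigma=\max(2/\beta_1,4/\alpha)$.

## 6. Concluding remarks

Under Condition S the distinction between regular and deficient operators is unnecessary. The proofs show that (2.3) gives the minimax exponent for every operator (2.1) for which some $p\in J$ satisfies (4.1). For $\mathscr L=\partial^p$ this recovers the rate for mixed derivatives in [2, Theorems 3.1 and 3.2].

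For deficient operators, our lower bound assumes more smoothness than is printed in [2, Theorem 5.1], although Condition S is what the argument there tacitly uses. We have not decided whether Condition U and $b_l\in C_b^l(D)$ alone suffice in that case.

## References

[1] Bogachev, V.I.: Gaussian Measures. Providence: American Mathematical Society, 1998

[2] Chow, P.-L., Ibragimov, I.A., Khasminskii, R.Z.: Statistical approach to some ill-posed problems for linear partial differential equations. Probab. Theory Relat. Fields **113**, 421–441 (1999)

[3] Colojoară, I., Foiaş, C.: Theory of Generalized Spectral Operators. New York: Gordon and Breach, 1968

[4] Donoho, D.L., Low, M.G.: Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. **20**, 944–970 (1992)

[5] Golubev, G.K., Khasminskii, R.Z.: A statistical approach to some inverse problems for partial differential equations. Problems Inform. Transmission **35**, 136–149 (1999)

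[6] Grubb, G.: A characterization of the non-local boundary value problems associated with an elliptic operator. Ann. Scuola Norm. Sup. Pisa (3) **22**, 425–513 (1968)

[7] Ibragimov, I.A., Khasminskii, R.Z.: Statistical Estimation: Asymptotic Theory. New York: Springer, 1981

[8] Le Cam, L.: Convergence of estimates under dimensionality restrictions. Ann. Statist. **1**, 38–53 (1973)

[9] Low, M.G.: Renormalization and white noise approximation for nonparametric functional estimation problems. Ann. Statist. **20**, 545–554 (1992)

[10] Taylor, M.E.: Pseudodifferential Operators and Nonlinear PDE. Boston: Birkhäuser, 1991

[11] Tikhonov, A.N., Arsenin, V.Ya.: Solutions of Ill-posed Problems. New York: Wiley, 1977

[12] Tsybakov, A.B.: Introduction to Nonparametric Estimation. New York: Springer, 2009
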